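\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\newtheorem{teor}{Theorem}[section]
\newtheorem{propo}{Proposition}[section]
\newtheorem{lema}{Lemma}[section]

\begin{document}

\title{Sharp existence criteria for fundamental frequencies of elliptic operators generated by degenerate asymmetric seminorms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\hrule\vspace{0.2cm}
\noindent{\bf Abstract}

We study, in every dimension, when the $p$-Laplace operator generated by an asymmetric seminorm vanishing on a pointed cone has a fundamental frequency. Let the cone have dimension $k<n$ and let the seminorm vanish there to order $q>1$. On smooth uniformly convex domains of $\R^n$, an eigenfunction always exists if $q<2$. If $q>2$, it exists exactly when $p<1+(n-k)/q$. For $q=2$ and a half-line we find a sharp threshold determined by the curvature at a single boundary point. For the planar model of order one we obtain an explicit criterion in terms of two angles.

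\vspace{0.3cm}\hrule

\section{Overview and main statements}

Before optimizing the fundamental frequency over a class of elliptic operators, one needs to know which operators in the class have one. Let $n\ge2$, let $p>1$ and let $\Omega\subset\R^n$ be a domain, always assumed bounded. An \emph{anisotropy}, or asymmetric seminorm, is a non-negative, convex and positively $1$-homogeneous function $H$ on $\R^n$. Its least energy level is
\[
\lambda_p^H(\Omega)=\inf\Big\{\int_\Omega H(\nabla u)^p\,dx:\ u\in W^{1,p}_0(\Omega),\ \|u\|_p=1\Big\}.
\]
Put $F=H^p/p$ and $N=\ker(H)=\{H=0\}$. If $H$ is $C^1$ outside $N$, then $F\in C^1(\R^n)$, and the level is a fundamental frequency of $-\Delta_p^Hu=-\dv\nabla F(\nabla u)$ precisely when it is attained. The direct method gives a minimizer if $N=\{0\}$. Otherwise the energy is not coercive, and two questions arise:
\begin{itemize}
\item[(I)] For which degenerate anisotropies is $\lambda^H_p(\Omega)$ attained?
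\item[(II)] When the answer depends on $\Omega$, which geometric quantity decides it?
\end{itemize}

Symmetric seminorms, whose kernels are subspaces, were studied by Horta and Montenegro \cite{HM} and by Buttazzo and Horta \cite{BH}. The asymmetric problem is due to Haddad, Horta and Montenegro \cite{HHM}. In the plane, the kernel of a degenerate $H\ne0$ is a line, a half-plane, a half-line or a sector. Theorems 1.3 and 1.4 of \cite{HHM} answer both questions for the first two types, where the energy contains only one derivative and the problem splits into ordinary differential equations. The other two types are left untreated there, and we know of no later result on them. Energies of this kind also occur, without boundary conditions, in the directed Poincar\'e inequalities of \cite{FP}.

This paper deals with these remaining types and their analogues in all dimensions. We assume that $N$ is \emph{pointed}, meaning that it contains no line, and that $k=\dim N\ge1$. We say that $H$ has \emph{order} $q$ if, for some $c,C>0$,
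\[
c\,\dist(\theta,N)^q\le H(\theta)\le C\dist(\theta,N)^q\qquad\text{for }|\theta|=1 .
\]
For instance, $H(\xi)=(|\xi'|^q+|\xi_n|^q)^{1/q}-\xi_n$ has order $q$, and its kernel is a half-line. Order $q>1$ makes $H$ differentiable on $N\setminus\{0\}$. We assume no other regularity of $H$. A domain is of class $C^2_+$ if it is convex, with $C^2$ boundary and positive principal curvatures.

\begin{teor}\label{T1}
Let $H$ have a pointed kernel of dimension $k\geq1$ and order $q>1$, and set $p_*=1+(n-k)/q$.
\begin{itemize}
\item[(i)] If $k<n$ and $q<2$, then $\lambda_p^H(\Omega)$ is attained on every $C^2_+$ domain.
\item[(ii)] If $k<n$, $q\ge2$ and $p<p_*$, it is attained on every $C^2_+$ domain.
\item[(iii)] If $k<n$, $q>2$ and $p\ge p_*$, it is attained on no $C^2$ domain.
\item[(iv)] If $k=n$, it is attained on no $C^1$ domain.
\end{itemize}
\end{teor}

This leaves the case $k<n$, $q=2$, $p\ge p_*$. It is a natural one: translating a smooth uniformly convex Wulff shape until the origin reaches its boundary produces $q=2$ and $k=1$. Here the sign of the function matters. Let $\lambda_+(\Omega)$ be the infimum defining $\lambda_p^H(\Omega)$, restricted to $u\ge0$. It is positive, by the one-dimensional inequality in \cite[Theorem 1.1]{HHM}. Separating $u^+$ from $u^-$ and using the map $u\mapsto-u(-\,\cdot)$ gives
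\[
\lambda^H_p(\Omega)=\min\{\lambda_+(\Omega),\lambda_+(-\Omega)\}.
\]
The left side is attained if and only if a term realizing this minimum is attained. So it is enough to study $\lambda_+$. Let $\Sigma$ be the set of boundary points whose inner normal belongs to $N$.

\begin{teor}[The critical case]\label{T2}
Let $H$ be as above, with $k<n$, $q=2$ and $p\ge p_*$, and let $\Omega$ be a $C^2_+$ domain.
\begin{itemize}
\item[(i)] There are $c_1,c_2>0$, depending only on $H$ and $p$, with the following properties. The level $\lambda_+(\Omega)$ is attained if $\lambda_+(\Omega)<c_1\kappa^p$ for all principal curvatures $\kappa$ at all points of $\Sigma$. It is not attained if $\lambda_+(\Omega)>c_2\kappa^p$ for all principal curvatures $\kappa$ at one point of $\Sigma$.
\item[(ii)] Let $k=1$, and let $A$ be the second fundamental form of $\partial\Omega$ at the only point of $\Sigma$. There is $\Lambda(A)\in(0,\infty)$, depending only on $H$, $p$ and $A$, such that $\lambda_+(\Omega)$ is attained if $\lambda_+(\Omega)<\Lambda(A)$ and is not attained if $\lambda_+(\Omega)>\Lambda(A)$. Moreover, $\Lambda(tA)=t^p\Lambda(A)$ for $t>0$.
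\end{itemize}
\end{teor}

We compute the threshold in a model case. Let $\mu_R$ be the first Dirichlet eigenvalue of the Euclidean $p$-Laplace operator on a ball of radius $R$ in $\R^n$.

\begin{teor}\label{T3}
Let $H(\xi)=|\xi|-\xi_n$ and $p=(n+1)/2$. Then $\Lambda(\kappa\,{\rm Id})=\mu_1\kappa^p$. On an ellipsoid of revolution about the $x_n$-axis, $\lambda_p^H$ is attained if and only if the semi-axis along $x_n$ is strictly longer than the others.
\end{teor}

In $\R^3$, for example, the energy $\int(|\nabla u|-\partial_3u)^2$ has threshold $\pi^2\kappa^2$ at an umbilic point. It has a ground state on prolate spheroids with vertical axis, and none on balls or on oblate ones.

For order one, eigenfunctions may vanish on open sets. We treat the quadratic case of Example (E1) in \cite{HHM}, written after a reflection.

\begin{teor}[A model of order one]\label{T4}
Let $n=p=2$, let $H(\xi)^2=\xi_1^2+(\xi_2^-)^2$ and let $\Omega$ be a $C^2_+$ domain. Then $\Omega$ has exactly two horizontal chords of length $\pi/\sqrt{\lambda_+(\Omega)}$, and every non-negative minimizer vanishes below the lower one. Let $\theta_1<\theta_2$ in $(-\frac\pi2,\frac\pi2)$ be such that $(\sin\theta_i,\cos\theta_i)$, $i=1,2$, are tangent to $\partial\Omega$ at the left and right ends of this chord. Reflect $\Omega$ in a vertical line, if necessary, so that $\theta_1+\theta_2\ge0$. Then $\lambda_+(\Omega)$ is attained if
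\[
3\theta_1>\arctan(3\tan\theta_2),
\]
and it is not attained if the opposite strict inequality holds.
\end{teor}

We do not decide the equality cases in Theorems \ref{T2} and \ref{T4}, apart from the ball in Theorem \ref{T3}. Nor do we treat other anisotropies of order one, or existence on non-convex domains.

The proofs compare $\Omega$ near $\Sigma$ with the Wulff shape of $H$ near the origin. If a large dilate of the Wulff shape fits locally inside $\Omega$, an eigenfunction has to rise across a thin boundary layer. If the Wulff shape is much flatter than $\partial\Omega$, the eigenfunction decays rapidly. A dependence of regularity on the curvature at a characteristic point is classical for the heat equation \cite{KN}, and existence thresholds are familiar from Hardy's inequality \cite{BM}. Our main external tool is the log-concavity theorem of Mosconi, Riey and Squassina \cite{MRS}. We also use Wulff-radial solutions as in \cite{BFK}, the test functions of D\'iaz and Sa\'a \cite{DS}, and De Giorgi's iteration.

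The sections are arranged as follows.
\begin{description}
\item[Section \ref{s2}:] Comparison and positivity principles for degenerate anisotropies.
\item[Section \ref{s3}:] Construction of a relaxed ground state, with estimates.
\item[Section \ref{s4}:] Proof of Theorem \ref{T1}.
\item[Section \ref{s5}:] Proofs of Theorems \ref{T2} and \ref{T3}.
\item[Section \ref{s6}:] Proof of Theorem \ref{T4}.
\end{description}

\section{Wulff shapes and comparison principles}\label{s2}

The letters $c,C$ denote positive constants that may change from line to line. In this section $N=\{0\}$ is allowed. The Wulff shape and its gauge are
\[
K=\{z:\ -z\cdot\xi\le H(\xi)\text{ for all }\xi\},\qquad \gamma(z)=\inf\{t>0:\ z\in tK\}\in[0,\infty].
\]
Thus $0\in K$ and $H(\xi)=\max_{z\in K}(-z\cdot\xi)$. Since $N$ is pointed, $K$ contains a ball $B(z_0,r_0)$, that is,
\begin{equation}\label{ball}
-z_0\cdot\xi+r_0|\xi|\le H(\xi).
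\end{equation}
Let $\mathcal C$ be the interior of $\{\gamma<\infty\}$. It is the interior of the dual cone of $N$, and $\gamma$ is locally Lipschitz on it. The subdifferential $\partial F(\xi)$ consists of the vectors $\sigma=-H(\xi)^{p-1}z$ with $z\in K$ and $-z\cdot\xi=H(\xi)$. They satisfy
\begin{equation}\label{flux}
\sigma\cdot\xi=H(\xi)^p,\qquad \sigma\cdot\zeta\le H(\xi)^{p-1}H(\zeta)\ \text{ for all }\zeta .
\end{equation}
In particular $\sigma\cdot e\le0$ for $e\in N$.

A non-negative $v\in W^{1,p}_{\rm loc}$ is a \emph{$\mu$-solution} if it has a measurable \emph{flux} $\sigma_v\in\partial F(\nabla v)$ with $-\dv\sigma_v=\mu v^{p-1}$. It is a \emph{$\mu$-subsolution} if $\le$ holds instead. A minimizer $w$ for $\lambda=\lambda_+(\Omega)$ is a $\lambda$-solution. Indeed, $\int F(\nabla v)\ge\frac\lambda p\int(v^+)^p$ on $W^{1,p}_0(\Omega)$, with equality at $w$. Hence $w$ minimizes the convex functional $\int F(\nabla v)-\lambda w^{p-1}v$, and the chain rule for subdifferentials gives the flux.

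If $\phi$ is decreasing, then $\phi(\gamma(x))$ has in $\mathcal C$ the flux
\begin{equation}\label{radial}
\sigma=-|\phi'(\gamma)|^{p-1}\frac x\gamma,\qquad -\dv\sigma=\gamma^{1-n}\big(\gamma^{n-1}|\phi'|^{p-1}\big)' .
\end{equation}
This is the radial Euclidean $p$-Laplace operator. Let $\phi_R$ be the profile of the Euclidean eigenfunction for $\mu_R$, with $\phi_R(0)=1$. Then $\phi_R(\gamma)$ is a $\mu_R$-solution in the interior of $RK$.

\begin{lema}\label{Lgeo}
Let $H$ have order $q>1$, and put $m=q/(q-1)$.
\begin{itemize}
\item[(i)] For $z\in K$ and $|\xi|=1$ we have $z\cdot\xi+CH(\xi)\ge c|z|^m$. Hence $z\cdot e\ge c|z|^m$ for unit $e\in N$, the ball $B(z,c|z|^m)$ lies in $CK$, and $K\setminus\{0\}\subset\mathcal C$.
\item[(ii)] If $l$ is a unit vector orthogonal to $N$, then $hz_0\pm ch^{1/m}l\in K$ for $0<h\le\frac12$.
\end{itemize}
\end{lema}

\begin{proof}
For $z\neq0$ and $0<s\le\frac12$,
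\[
-z\cdot\xi+s|z|\le H(\xi-sz/|z|)\le C(\dist(\xi,N)+s)^q\le CH(\xi)+Cs^q .
\]
A small multiple $s$ of $|z|^{m-1}$ gives (i). For (ii), let $|\xi|=1$. Then $|l\cdot\xi|\le\dist(\xi,N)\le CH(\xi)^{1/q}$. By \eqref{ball} and Young's inequality,
$-(hz_0\pm sl)\cdot\xi\le H(\xi)-hr_0+Cs^m$. Take $s=ch^{1/m}$.
\end{proof}

\begin{lema}\label{Lcomp}
In a bounded open set $U$, let $v$ be a bounded, locally Lipschitz $\mu$-subsolution. Let $w$ be a $\mu'$-solution that is locally bounded away from zero, with $\mu<\mu'$. Then $v\le w$ in each of the following cases:
\begin{itemize}
\item[(a)] $\{v>w\}\Subset U$;
\item[(b)] for some unit $e\in N$, an affine function $y$ with gradient $e$ is positive in $U$, $\{v>w,\ y>\ve\}\Subset U$ for every $\ve>0$, and
\begin{equation}\label{noflux}
\frac1\ve\int_{U\cap\{\ve<y<2\ve\}}v\,|\sigma_v\cdot e|\to0\qquad\text{as }\ve\to0 .
\end{equation}
\end{itemize}
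\end{lema}

\begin{proof}
Put $f=(v^p-w^p)^+$. On $\{v>w\}$ write $\alpha=\nabla v/v$, $\beta=\nabla w/w$, $a=\sigma_v/v^{p-1}\in\partial F(\alpha)$ and $b=\sigma_w/w^{p-1}\in\partial F(\beta)$. By \eqref{flux},
\begin{align*}
D&:=\sigma_v\cdot\nabla\frac f{v^{p-1}}-\sigma_w\cdot\nabla\frac f{w^{p-1}}\\
&=pw^p\big[F(\beta)-F(\alpha)-a\cdot(\beta-\alpha)\big]+pv^p\big[F(\alpha)-F(\beta)-b\cdot(\alpha-\beta)\big]\ge0 .
\end{align*}
In case (a) let $\eta=1$. In case (b) let $\eta=\min\{(y/\ve-1)^+,1\}$. Testing with $\eta f/v^{p-1}$ and $\eta f/w^{p-1}$ gives
\begin{equation}\label{DS}
\int_{\{v>w\}}\eta\,\big(D+(\mu'-\mu)f\big)\le\int_{\{v>w\}}f\,(b-a)\cdot\nabla\eta .
\end{equation}
In case (a) the right side is zero. In case (b) we have $b\cdot e\le0$, so it is at most the expression in \eqref{noflux}. Therefore $f=0$.
\end{proof}

Given $\lambda>0$, fix $R$ with $\mu_R<\lambda$, and define
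\[
Z_r=\{z\in RK:\ |z|\le r\},\qquad Y_r=\{z\in RK:\ r/2\le|z|\le r\}.
\]
The next lemma carries a lower bound, with no loss, in the direction in which $H$ degenerates.

\begin{lema}\label{Llid}
Assume that $N=\{0\}$ or that $H$ has order $q>1$. Let $w$ be a $\lambda$-solution, bounded away from zero in a neighbourhood of $x+Z_r$. If $w\ge\ell>0$ a.e.\ on $x+Y_r$ and $x$ is a Lebesgue point of $w$, then $w(x)\ge\ell$.
\end{lema}

\begin{proof}
Take $x=0$ and $v=\ell\phi_R(\gamma)$ in the interior $U$ of $Z_r$. The set $\{v>w\}$ lies in $R'K\cap B(0,r/2)$ for some $R'<R$. If $N=\{0\}$, Lemma \ref{Lcomp}(a) applies. Otherwise take a unit $e\in N$ and $y(z)=e\cdot z$. The compactness required in (b) holds because $K\setminus\{0\}\subset\mathcal C$. Condition \eqref{noflux} holds because $|\phi_R'(s)|^{p-1}\le Cs$, so that $|\sigma_v\cdot e|\le Cy$.

In both cases $w\ge\ell\phi_R(s)$ on $sK\cap B(0,r)$ for $0<s<R$. This set has positive density at $0$. Let $s\to0$.
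\end{proof}

\begin{lema}\label{Lpos}
Let $w$ be a minimizer for $\lambda=\lambda_+(\Omega)$ on any domain. Let $\Omega_w$ be the open set of points near which $w>0$ a.e.
\begin{itemize}
\item[(i)] The function $w$ is locally bounded away from zero in $\Omega_w$ and vanishes a.e.\ outside $\Omega_w$. If $x\in\Omega_w$, $z\in\mathcal C$ and $[x,x+z]\subset\Omega$, then $x+z\in\Omega_w$.
\item[(ii)] If $H$ has order $q>1$, then $\Omega_w=\Omega$.
\end{itemize}
\end{lema}

\begin{proof}
Let $a=H(\nabla w)/w$ on $\{w>0\}$ and $a=0$ elsewhere. For $0\le\eta\in C_c^\infty(\Omega)$, test the equation with $\eta^p((w+\ve)^{1-p}-t^{1-p})^+$. Using \eqref{flux} and H\"older's inequality, and letting $\ve\to0$, we get
\begin{equation}\label{log}
\int_{\{w<t\}}\eta^pa^p\le C\int_{\{w<t\}}|\nabla\eta|^p,\qquad 0<t\le\infty .
\end{equation}
So $a\in L^p_{\rm loc}$, and $\partial_zw\ge-aw$ for $z\in K$. By Gronwall's inequality on almost every line, the indicator of $\{w>0\}$ is non-decreasing in these directions. The same is true of its averages over small balls. Hence the last claim of (i) holds for every density point $x$ of $\{w>0\}$. Such a point is not a density point of $\Omega\setminus\Omega_w$, so $w=0$ a.e.\ outside $\Omega_w$.

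By \eqref{ball}, $r_0\int|\nabla f|\le\int H(-\nabla f)$ for compactly supported $f$. Apply this to $f=\eta\min\{(t-w)^+,t-s\}$, where $0<s<t$ and $\eta$ is a cut-off between concentric balls $B_\rho\subset B_{\rho'}\Subset\Omega_w$. Sobolev's inequality and \eqref{log} give
\[
(t-s)\,|\{w<s\}\cap B_\rho|^{\frac{n-1}n}\le\frac{Ct}{\rho'-\rho}\,|\{w<t\}\cap B_{\rho'}| .
\]
Iterate with the levels $t(1+2^{-i})/2$ and the radii $\rho(1+2^{-i})/2$. This yields $w\ge t/2$ in $B_{\rho/2}$ once $|\{w<t\}\cap B_\rho|$ is below a constant independent of $t$. That is the case for small $t$, and (i) follows.

For (ii), suppose $x_0\in\Omega\cap\partial\Omega_w$ and $B(x_0,3r)\subset\Omega$. Since $Y_r\subset\mathcal C$, the compact set $x_0+Y_r$ lies in $\Omega_w$. So $w\ge\ell>0$ in a neighbourhood of it. For $x\in\Omega_w$ close to $x_0$ we have $x+Z_r\subset\Omega_w$, and Lemma \ref{Llid} gives $w(x)\ge\ell$ for a.e.\ such $x$. Thus the Sobolev function $w$ omits the values in $(0,\ell)$ on a ball about $x_0$, and is not identically zero there. Hence $w\ge\ell$ on that ball, a contradiction.
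\end{proof}

\section{Relaxed ground states on convex domains}\label{s3}

Let $\Omega$ be convex, let $\lambda=\lambda_+(\Omega)$, and set
\[
y_\xi(x)=\xi\cdot x-\inf_{x'\in\Omega}\xi\cdot x',\qquad
\delta(x)=\sup\{t:\ x+tK\subset\Omega\}=\inf_{\xi\notin N}\frac{y_\xi(x)}{H(\xi)} .
\]
We construct a candidate eigenfunction, which need not belong to $W^{1,p}_0(\Omega)$. The gradient bound in (b) has the form of the Cheng--Yau estimate \cite{CY}. Its constant does not depend on $H$.

\begin{propo}\label{P}
There are a non-empty open convex set $\Omega_u\subset\Omega$ and a log-concave $u:\Omega_u\to(0,1]$ with the following properties.
\begin{itemize}
\item[(a)] The function $u$ is a $\lambda$-solution in $\Omega_u$. For each unit $e\in N$ and each non-increasing Lipschitz $\eta\ge0$,
\begin{equation}\label{past}
\int_{\Omega_u}\eta(y_e)H(\nabla u)^p+|\eta'(y_e)|\,u\,|\sigma_u\cdot e|=\lambda\int_{\Omega_u}\eta(y_e)u^p .
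\end{equation}
\item[(b)] $u\le C\delta$ and $H(\nabla u)\le C_0u/\delta$, where $C_0=C_0(n,p)$.
\item[(c)] If $x\in\Omega_u$ and $\tilde x\in\Omega\cap(x+\mathcal C)$, then $\tilde x\in\Omega_u$ and
\begin{equation}\label{H1}
u(x)\le u(\tilde x)\exp\big(C_0\gamma(\tilde x-x)/\delta(\tilde x)\big).
\end{equation}
\item[(d)] If $H$ has order $q>1$, then $\Omega_u=\Omega$. If moreover $r\le1$, $x+Z_r\subset\Omega$ and $\delta\ge d>0$ on $x+Z_r$, then
\begin{equation}\label{H2}
u(x')\le e^{C/d}u(x)\qquad\text{for }x'\in\Omega,\ |x'-x|\le cr^m .
\end{equation}
\end{itemize}
\end{propo}

\begin{proof}
Let $H_j(\xi)^2=H(\xi)^2+j^{-2}|\xi|^2$, and mark the associated objects with the index $j$. Then $K_j\downarrow K$, $\lambda_j\downarrow\lambda$ and $\delta_j\uparrow\delta$, the last locally uniformly.

We use the following result of \cite{MRS}. If an anisotropy vanishes only at the origin and its $p$-th power is strictly convex, then on a convex domain $\lambda_+$ has a positive log-concave minimizer. Neither evenness nor smoothness is required. Let $u_j$ be this minimizer for $H_j$, normalized by $\sup u_j=1$.

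\medskip\noindent\textbf{First step: the upper bound.}
Let $H_j(\xi)=1$ and $T=M(1-e^{-y_\xi})$. This function has a flux with $-\dv\sigma_T=(p-1)(M-T)^{p-1}$. Choose $M>1$ with $(p-1)(M-1)^{p-1}>\sup_j\lambda_j$. On $\{u_j>T\}$ we have $T<1$, and so $-\dv\sigma_T>\lambda_ju_j^{p-1}$. Testing with $(u_j-T)^+$ and using the monotonicity of $\partial F_j$ gives $u_j\le T\le My_\xi$. Hence $u_j\le M\delta_j$.

\medskip\noindent\textbf{Second step: the gradient bound.}
Fix $x\in\Omega$, put $D=\delta_j(x)$, and consider the concave function
\[
g(r)=\min_{z\in K_j}\log u_j(x+rz),\qquad 0\le r<D .
\]
Let $G$ be the Euclidean radial $p$-harmonic profile with $G(D/4)=1$ and $G(3D/4)=0$. By \eqref{radial} and the weak comparison principle for the strictly convex $F_j$, we have $u_j\ge e^{g(D/4)}G(\gamma_j(\cdot-x))$ where $D/4\le\gamma_j(\cdot-x)\le3D/4$. Therefore
\[
g(D/2)\ge g(D/4)+\log G(D/2),
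\]
and $G(D/2)$ depends only on $n$ and $p$. By concavity, $g'(0^+)\ge-C_0/D$.

Every supergradient $\xi$ of $\log u_j$ at $x$ satisfies $\xi\cdot z\ge g'(0^+)$ for all $z\in K_j$. Thus $H_j(\xi)\le C_0/\delta_j(x)$. The supergradient inequality at $\tilde x$ now gives \eqref{H1} for $u_j,\gamma_j,\delta_j$.

\medskip\noindent\textbf{Third step: the limit.}
The first two steps give $H_j(\nabla u_j)\le MC_0$. At a maximum point $x_j$ of $u_j$ we have $\delta_j(x_j)\ge1/M$. So $u_j\ge\frac12$ on $x_j+cK$ and, along a subsequence, on a fixed ball.

By the compactness of concave functions, a further subsequence converges locally uniformly to a positive $u$ in an open convex set $\Omega_u$, and pointwise to zero outside its closure. In $\Omega_u$ the gradients converge a.e.\ and are locally bounded. Outside the closure, $H_j(\nabla u_j)\le C_0u_j/\delta_j\to0$. This proves (b) and (c).

The fluxes are uniformly bounded. Any weak$^*$ limit $\sigma_u$ belongs to $\partial F(\nabla u)$ in $\Omega_u$, as one sees by passing to the limit in the subgradient inequality. Testing the equation of $u_j$ with $\eta(y_e)u_j$, letting $j\to\infty$ and recalling that $\sigma_u\cdot e\le0$, we obtain (a).

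\medskip\noindent\textbf{Fourth step: proof of (d).}
For large $j$, the set $x+Z_{r,j}$ lies in $\Omega$, and $\delta_j\ge d/2$ on it. Lemma \ref{Llid} provides $z_j\in Y_{r,j}$ with $u_j(x+z_j)\le u_j(x)$. Since $\dist(z_j,Y_r)\to0$, Lemma \ref{Lgeo}(i) gives $\gamma_j(x+z_j-x')\le C$ for $|x'-x|\le cr^m$ and large $j$. So \eqref{H1} for $u_j$ implies \eqref{H2} for $u_j$.

The hypotheses of \eqref{H2} hold at each $x\in\Omega$, with $r$ and $d$ locally uniform. A finite chain of points therefore gives $\liminf u_j(x)>0$ everywhere. Hence $\Omega_u=\Omega$, and \eqref{H2} passes to the limit.
\end{proof}

We record three consequences. By \eqref{past}, $u$ satisfies \eqref{noflux} with $y=y_e$, and
\begin{equation}\label{cap}
\int_{\Omega_u\cap\{y_e<t\}}H(\nabla u)^p\le\lambda I_e(t),\qquad I_e(t):=\int_{\Omega_u\cap\{y_e<t\}}u^p .
\end{equation}
Next, if $\Omega$ is $C^1$, then (b) shows that $u$ tends to zero at every point of $\partial\Omega\setminus\Sigma$. Finally, suppose $\Omega$ is $C^2_+$, $k<n$ and $q>1$. Then $\Sigma$ has zero surface measure, so \eqref{past} with $\eta=1$ shows that
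\begin{equation}\label{enough}
\nabla u\in L^p(\Omega)\quad\Longrightarrow\quad\lambda_+(\Omega)\text{ is attained by a multiple of }u .
\end{equation}

\section{Fundamental frequencies for pointed kernels: the non-critical cases}\label{s4}

Throughout this section $H$ has order $q>1$.

\subsection{Existence}

Let $\Omega$ be $C^2_+$, let $k<n$ and let $u$ be given by Proposition \ref{P}. For unit $e\in N$, let $x_e\in\Sigma$ be the point with inner normal $e$. Put $y=\min_ey_e$. Uniform convexity gives $|x-x_e|^2\le Cy_e(x)$ in $\Omega$, and $|x_e-x_{e'}|\le C|e-e'|$. Consequently, $y_e(x)<t$ and $|e-e'|\le\sqrt t$ imply $y_{e'}(x)<Ct$. So, for small $t$,
\begin{equation}\label{cover}
\{y<t\}\text{ is covered by at most }Ct^{-(k-1)/2}\text{ caps }\{y_e<Ct\}.
\end{equation}

\begin{lema}\label{Lgrad}
Almost everywhere in $\Omega$ we have $|\nabla u|\le C\omega(y)\,(u+H(\nabla u))$, where
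\[
\omega(y)=y^{-m-1}\ \text{ if }q<2,\qquad \omega(y)=y^{-q/2}(1+|\log y|)\ \text{ if }q\ge2 .
\]
If $q=2$ and $k=1$, one can take $\omega(y)=1/y$.
\end{lema}

\begin{proof}
We first bound $U(s)=u(x_e+se)$ from below for $0<s\le s_0$, where $s_0$ is small. All constants are uniform in $e$. By \eqref{H2} with $r=s/2$ and $d=cs$, we have $U(s+cs^m)\le e^{C/s}U(s)$. Iteration gives
\begin{equation}\label{low1}
U(s)\ge\exp(-Cs^{-m}).
\end{equation}

Now let $q\ge2$, so that $m\le2$. Choose $\rho>0$ such that $B=B(\rho e,\rho)$ satisfies $x_e+2B\subset\Omega$. By Lemma \ref{Lgeo}(i), $cK\subset\overline B$. Hence $\delta\ge c$ on $x_e+B$. Also $se+Z_r\subset B$ for $r=c\sqrt s$, because $z\cdot e\ge0$ on $K$. Since $r^m\ge r^2$, \eqref{H2} gives
\begin{equation}\label{low2}
U((1+c)s)\le CU(s),\qquad\text{and hence}\qquad U(s)\ge cs^C .
\end{equation}

Suppose in addition that $q=2$ and $k=1$, and let $t=y_e(x)\le s_0/2$. The vector $z=x_e+2te-x$ has $z\cdot e=t$ and $|z|\le C\sqrt t$. For unit $\xi$ it follows that
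\[
-z\cdot\xi\le-t+C\sqrt t\,|\xi-e|\le C|\xi-e|^2\le CH(\xi).
\]
Thus $\gamma(z)\le C$, and \eqref{H1} gives
\begin{equation}\label{low3}
u(x)\le CU(2t).
\end{equation}

Let $x$ be a point where $\nabla u$ exists and is non-zero, and put $\theta=\nabla u/|\nabla u|$. Fix a small $\ve>0$. If $|\theta-e|\ge\ve\sqrt{y(x)}$ for all unit $e\in N$, then $H(\theta)\ge cy^{q/2}$. So $|\nabla u|\le Cy^{-q/2}H(\nabla u)$, as required.

Otherwise pick $e$ with $|\theta-e|<\ve\sqrt{y(x)}$. Put $t=y_e(x)\ge y(x)$ and $x^*=x_e+c't\,e$, where $c'\le\frac12$ is fixed so that $c'\operatorname{diam}\Omega\le s_0$. Then $\theta\cdot(x-x^*)\ge t/2-C\ve t\ge t/4$. By log-concavity,
\[
|\nabla u(x)|\le\frac{4u(x)}t\,\log\frac{u(x)}{U(c't)} .
\]
The claims now follow from $u\le1$ and \eqref{low1}--\eqref{low3}.
\end{proof}

\begin{lema}\label{Ldecay}
Let $\kappa$ be the least principal curvature on $\Sigma$. There is $c_3=c_3(H,p)>0$ such that, for all unit $e\in N$ and a.e.\ $t$ in an interval $(0,t_0)$ independent of $e$,
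\[
I_e'(t)\ge c_3\,\lambda^{(1-m)/p}(\kappa/t)^{m/2}I_e(t).
\]
\end{lema}

\begin{proof}
Let $f=u^p$, let $G=\Omega\cap\{y_e<t\}$, and fix a unit $l$ orthogonal to $N$. Since $f$ is bounded and log-concave, $\nabla f\in L^1(\Omega)$. Lemma \ref{Lgeo}(ii) gives
\[
ch^{1/m}|\partial_lf|\le H(\nabla f)+h\,\partial_{z_0}f,\qquad 0<h\le\tfrac12 .
\]
We integrate each term over $G$.

For small $t$, the chords of $G$ parallel to $l$ have length at most $4\sqrt{t/\kappa}$. They are chords of $\Omega$, and at their ends the normal is not orthogonal to $l$. So $f$ vanishes there, and $I_e(t)\le2\sqrt{t/\kappa}\int_G|\partial_lf|$.

By \eqref{cap} and H\"older's inequality, $\int_GH(\nabla f)\le p\lambda^{1/p}I_e(t)$.

A line with direction $z_0$ leaves $G$ either through $\{y_e=t\}$ or at a point of $\partial\Omega$ whose inner normal $\nu$ has $z_0\cdot\nu<0$. In the second case $\nu\notin N$, so $f$ vanishes there. Hence $\int_G\partial_{z_0}f\le|z_0|I_e'(t)$.

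Altogether,
\[
ch^{1/m}\sqrt{\kappa/t}\,I_e(t)\le p\lambda^{1/p}I_e(t)+|z_0|\,hI_e'(t).
\]
Choose $h$ so that the coefficient on the left equals $2p\lambda^{1/p}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}(i) and (ii)]
By \eqref{enough} and Lemma \ref{Lgrad}, it suffices to sum the integrals $J(t)=\int_{\{t/2\le y<t\}}|\nabla u|^p$ over small dyadic $t$. From Lemma \ref{Lgrad}, \eqref{cap} and \eqref{cover},
\begin{equation}\label{J}
J(t)\le C\omega(t)^p\,t^{-(k-1)/2}\sup_eI_e(Ct).
\end{equation}
If $q<2$, then $m>2$, and Lemma \ref{Ldecay} gives $I_e(t)\le C\exp(-ct^{1-m/2})$. This proves (i).

For (ii), recall that $u+H(\nabla u)$ is bounded. The superlevel sets of $u$ are convex, and each cap in \eqref{cover} has diameter at most $C\sqrt t$. By the coarea formula, the integral of $|\nabla u|$ over such a cap is at most $Ct^{(n-1)/2}$. Therefore
\[
J(t)\le C\omega(t)^{p-1}t^{(n-k)/2}\le C|\log t|^{p-1}\,t^{(n-k-q(p-1))/2},
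\]
which is summable for $p<p_*$.
\end{proof}

\subsection{Non-existence}

Here $\Omega$ is any $C^1$ domain, and $\mu_R<\lambda_+(\Omega)$ as before. At a point of $\Sigma$, choose coordinates in which the point is $0$, its inner normal is $e_n$, and locally $\Omega=\{x_n>g(x')\}$. We say that $RK$ \emph{fits} at this point if there is $\vartheta\in(0,1)$ such that, for small $r$ and $|x'|$,
\begin{equation}\label{fit}
g(x'+z')\le g(x')+\nabla g(x')\cdot z'+\vartheta z_n\qquad\text{for all }z\in Z_r .
\end{equation}

\begin{lema}\label{Llayer}
If $\lambda_+(\Omega)$ is attained and \eqref{fit} holds, then $H(-\nabla g,1-\vartheta)^{1-p}$ is integrable near $x'=0$.
\end{lema}

\begin{proof}
Let $w$ be a minimizer. By Lemma \ref{Lpos}, it is locally bounded away from zero in $\Omega$. Since $z_n>0$ on $Y_r$, condition \eqref{fit} with $x'=0$ gives $Y_r\subset\Omega$. So $w\ge\ell>0$ on $x+Y_r$ for all $x$ near $0$.

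Put $s(x')=RH(-\nabla g(x'),1-\vartheta)$, which tends to $0$ with $x'$. If $x$ is near $0$, $x_n>g(x')+s(x')$ and $z\in Z_r$, then
\[
x_n+z_n-g(x'+z')>s(x')+z\cdot(-\nabla g(x'),1-\vartheta)\ge0 .
\]
Thus $x+Z_r\subset\Omega$, and Lemma \ref{Llid} gives $w(x)\ge\ell$ for a.e.\ such $x$. So on almost every vertical line near $0$, the function $w$ rises from $0$ to $\ell$ within a length $s(x')$. By H\"older's inequality, $\int|\partial_nw|^p\,dx_n\ge\ell^ps(x')^{1-p}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}(iii) and (iv)]
Suppose that $\lambda_+(\Omega)$ is attained. For unit $e\in N$, let $\Sigma_e\subset\Sigma$ be the compact set where $e\cdot x$ is minimal on $\overline\Omega$.

If $k=n$, take $e=e_n$ in the interior of $N$. Then $z_n\ge c|z|$ on $K$, so \eqref{fit} holds on $\Sigma_e$ because $g\in C^1$. But $H(-\nabla g,1-\vartheta)$ vanishes near $0$. This contradicts Lemma \ref{Llayer} and proves (iv).

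For (iii), take any unit $e=e_n\in N$. We have $z_n\ge c|z|^m$ on $RK$, with $m<2$. As $g\in C^2$, condition \eqref{fit} holds with $\vartheta=\frac12$ at every point of $\Sigma_e$. Cover $\Sigma_e$ by finitely many of the neighbourhoods from Lemma \ref{Llayer}. For small $\zeta\in\R^{n-1}$, a minimum point of $(\zeta,1)\cdot x$ on $\overline\Omega$ lies in one of them, and there $-\nabla g=\zeta$. Since $\nabla g$ is Lipschitz, the area formula gives
\[
\int_{|\zeta|<\ve}H(\zeta,1-\vartheta)^{1-p}\,d\zeta<\infty .
\]
However, $H(\zeta,1-\vartheta)\le C\dist(\zeta,N')^q$, where $N'=\{\zeta:(\zeta,1-\vartheta)\in N\}$. This is a convex set of codimension $n-k$ containing $0$. So the integral diverges when $q(p-1)\ge n-k$.
\end{proof}

\section{Fundamental frequencies for pointed kernels: the critical case}\label{s5}

\begin{proof}[Proof of Theorem \ref{T2}]
(i) Now $m=2$, and Lemma \ref{Ldecay} gives $I_e(t)\le Ct^\beta$ with $\beta=c_3\kappa\lambda^{-1/p}$. By \eqref{J}, the level is attained if $\beta>p+(k-1)/2$. This defines $c_1$.

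By Lemma \ref{Lgeo}(i), $z\cdot e\ge c_0|z|^2$ on $K$ for all unit $e\in N$. Let $\bar\kappa$ be the largest principal curvature at $x_e$. Taylor's formula shows that $RK$ fits at $x_e$ if $\bar\kappa R<2c_0$. Such an $R$ with $\mu_R=\mu_1R^{-p}<\lambda$ exists when
\begin{equation}\label{upper}
\lambda>\mu_1(\bar\kappa/2c_0)^p .
\end{equation}
The proof of Theorem \ref{T1}(iii) then applies, with $\Sigma_e=\{x_e\}$.

(ii) Let $N$ be generated by $e=e_n$. Put $x_e=0$, so that $y=x_n$. By \eqref{past} with $\eta=\min\{y^{-p},j\}$, we have $\int H(\nabla u)^py^{-p}\le\lambda\int u^py^{-p}$. Lemma \ref{Lgrad} and \eqref{enough} therefore give
\begin{equation}\label{hardy}
u/y\in L^p(\Omega)\quad\Longrightarrow\quad\lambda_+(\Omega)\text{ is attained}.
\end{equation}

Let $\Lambda(A)$ be the supremum of the attained levels $\lambda_+(\Omega')$ over all $C^2_+$ domains $\Omega'$ whose second fundamental form at $x_e$ is $A$. Its homogeneity follows by scaling. The ellipsoids
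\[
E_a=\{Ax'\cdot x'<2y-y^2/a\},\qquad a>0,
\]
all have the form $A$ at $x_e$. By monotonicity and scaling, $\lambda_+(E_a)$ is continuous in $a$ and takes every positive value. Thus $0<\Lambda(A)<\infty$ by (i).

It remains to prove that $\lambda_+(\Omega)$ is attained whenever $\lambda_+(\Omega)<\Lambda(A)$. Choose $\Omega'$ as above, with $\lambda_+(\Omega)<\lambda_+(\Omega')$ and with a minimizer $w$. Replace $\Omega$ by $(1-\ve)\Omega$, with $\ve$ so small that this inequality persists. The second fundamental form at $0$ increases strictly, so
\[
\overline\Omega\cap\{0<y\le t_0\}\subset\Omega'\qquad\text{for some }t_0>0 .
\]
By Lemma \ref{Lpos}, $w$ is locally bounded away from zero on this set. Choose $C$ with $Cw>1$ on its part where $y\ge t_0/2$. The relaxed ground state $u$ of $\Omega$ vanishes on $\partial\Omega\setminus\{0\}$ and satisfies \eqref{noflux}. Lemma \ref{Lcomp}(b) gives $u\le Cw$ in $\Omega\cap\{y<t_0\}$. By Hardy's inequality in the half-space, $w/y\in L^p$. Now apply \eqref{hardy}.
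\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Here $K=\overline B(e_n,1)$, $\gamma(z)=|z|^2/(2z_n)$ for $z_n>0$, and $c_0=\frac12$. By scaling we take $A={\rm Id}$. Then \eqref{upper} shows that $\Lambda({\rm Id})\le\mu_1$.

\medskip\noindent\textbf{First step: the threshold.}
Let $\lambda=\lambda_+(\Omega)<\mu_1$. Choose $\ve>0$ such that $\varrho=1+3\ve$ has $\mu_\varrho>\lambda$. For small $t_0$ we have $\Omega\cap\{y\le t_0\}\subset(1+\ve)K$. For $z\in\ve K$, the function $v_z(x)=\phi_\varrho(\gamma(x+z))$ is a $\mu_\varrho$-solution there, bounded below by $\phi_\varrho(1+2\ve)$. Put $M(t)=\sup_{\{y=t\}}u/v_0$.

Fix $a>0$ with $a\sqrt{2(1+\ve)}\le\ve$. For unit $\omega\in\R^{n-1}$ and small $t$, the vector $z=(a\sqrt t\,\omega,\ a^2t/\ve)$ lies in $\ve K$. Write the points of the section $\{y=Tt\}$ as $x=(\sqrt t\,\zeta,Tt)$, so that $|\zeta|^2\le2(1+\ve)T$. For fixed $T$, uniformly as $t\to0$,
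\[
\gamma(x)\to\frac{|\zeta|^2}{2T},\qquad \gamma(x+z)\to\frac{|\zeta+a\omega|^2}{2(T+a^2/\ve)} .
\]
If $T=1$ and $\zeta=|\zeta|\omega$, our choice of $a$ makes the second limit exceed the first by a fixed positive amount. So there is $\vartheta<1$ such that $\min_\omega v_z\le\vartheta^2v_0$ on $\{y=t\}$ for small $t$. As $T\to\infty$, the difference between the two limits tends to zero uniformly. Fix $T>1$ so that $v_z\ge\vartheta v_0$ on $\{y=Tt\}$ for all $\omega$ and all small $t$.

Apply Lemma \ref{Lcomp}(b) in $\Omega\cap\{y<Tt\}$ to $u$ and $Cv_z$, for every $C>M(Tt)/\vartheta$. We obtain $u\le\vartheta^{-1}M(Tt)v_z$ there, for all $\omega$. Hence $M(t)\le\vartheta M(Tt)$, and so $u\le Cy^\alpha$ for some $\alpha>0$. Since $p=(n+1)/2$,
\[
\int_{\Omega\cap\{y<1\}}\frac{u^p}{y^p}\le C\int_0^1y^{\alpha p-p+(n-1)/2}\,dy<\infty .
\]
By \eqref{hardy}, the level is attained. Thus $\Lambda({\rm Id})=\mu_1$.

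\medskip\noindent\textbf{Second step: the ball.}
Let $B$ be the interior of $K$ and let $v=\phi_1(\gamma)$. For $0\le w\in W_0^{1,p}(B)$, the integrand on the left of
\[
\int_B\Big[H(\nabla w)^p-\sigma_v\cdot\nabla\frac{w^p}{v^{p-1}}\Big]\le\int_BH(\nabla w)^p-\mu_1w^p
\]
is non-negative, by \eqref{flux} and Young's inequality. The two sides are equal for smooth compactly supported $w$, and the general case follows by Fatou's lemma. So $\lambda_+(B)\ge\mu_1$.

If $\lambda_+(B)>\mu_R$ for some $R<1$, we could apply Lemma \ref{Llid} to $u$ with $x+RK\subset B$, with $Y_r=\emptyset$ and with arbitrary $\ell$. This is absurd, so $\lambda_+(B)=\mu_1$.

For a minimizer $w$, the integrand above vanishes. Then $H(\nabla w/w)=H(\nabla v/v)>0$, and both gradients are inner normals to $K$ at $x/\gamma(x)$. Hence $\nabla\log w=\nabla\log v$, and $w=cv$. But $v/y\notin L^p(B)$, which contradicts Hardy's inequality.

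\medskip\noindent\textbf{Third step: the ellipsoids.}
Up to translation and scaling, the ellipsoid is $E_a$ with $A={\rm Id}$. Its semi-axes are $a$ along $x_n$ and $\sqrt a$ in the other directions. By central symmetry, $\lambda^H_p(E_a)=\lambda_+(E_a)$. If $a>1$, it contains a ball of radius $\sqrt a>1$, so $\lambda_+(E_a)<\mu_1$. If $a<1$, it lies in a ball of radius $\sqrt a<1$, so $\lambda_+(E_a)>\mu_1$. The case $a=1$ is the second step.
\end{proof}

\section{Fundamental frequencies for $n=2$: a model of order one}\label{s6}

This section proves Theorem \ref{T4}. We use coordinates $(x,y)$ and rescale so that $\lambda_+(\Omega)=1$. The equation is
\begin{equation}\label{model}
-v_{xx}-\partial_y\min\{v_y,0\}=v,
\end{equation}
and $\mathcal C$ is the upper half-plane.

For this $H$, Lemma \ref{Lcomp} also holds when $\mu=\mu'$. Indeed, \eqref{DS} gives $D=0$, while $D\ge w^2(\alpha_1-\beta_1)^2$. So $(v/w-1)^+$ has zero $x$-derivative. It has compact support in almost every horizontal section, and therefore vanishes.

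\begin{lema}\label{Lwedge}
Let $\alpha>0$, $\tau=1+1/\alpha$ and $0<\vartheta<\pi/(2\tau)$. There is a positive $C^1$ solution $v$ of \eqref{model} in a region
\[
W=\{y\tan\vartheta<x<\pi+b(y),\ 0<y<y_*\},\qquad b(y)=\frac{\tan(\tau\vartheta)}\tau\,y+o(y).
\]
It vanishes on the two lateral sides and satisfies $v+|\sigma_v|\le Cy^\alpha$. Moreover $v\ge cy^\alpha$ for $|x-\pi/2|\le1$.
\end{lema}

\begin{proof}
Write $(x,y)=(r\sin\theta,r\cos\theta)$. The function $V=J_{\alpha+1}(r)\sin((\alpha+1)(\theta-\vartheta))$, where $J_{\alpha+1}$ is the Bessel function, solves $-\Delta V=V$. After multiplication by a positive constant,
\[
V_x=r^\alpha\big[\cos(\alpha(\theta-\tau\vartheta))+O(r^2)\big],\qquad
V_y=r^\alpha\big[\sin(\alpha(\theta-\tau\vartheta))+O(r^2)\big],
\]
where the brackets are smooth in $(r,\theta)$. So near the origin $V_y$ vanishes on a smooth curve $x=X(y)=y\tan(\tau\vartheta)+o(y)$. Between the ray $\theta=\vartheta$ and this curve we have $V>0$ and $V_y<0$. On the curve, $V_{xy}>0$ and $V/V_x=X/(\alpha+1)+o(y)$.

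Let $v=V$ to the left of the curve. To its right, solve $v_{xx}+v=0$ on each horizontal line, with the Cauchy data of $V$. This gives $v=a(y)\sin(x-b(y))$, where $a(y)$ is comparable to $y^\alpha$ and $\tan(X-b)=V/V_x$. Hence $b=X/\tau+o(y)$, and $v$ is $C^1$.

It remains to check that $v_y\ge0$ on the right. Differentiate the identities $v_x=V_x$ and $V_y=0$ along the curve, and use $V_{xx}-v_{xx}=-V_{yy}$. We get $v_{xy}=(1+X'^2)V_{xy}>0$ there. So on each horizontal line $v_y$ is a positive multiple of $\sin(x-X)$. This is positive for $X<x<\pi+b$, because $b<X$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
Let $u$ be given by Proposition \ref{P}, and let $w$ be any non-negative minimizer, if there is one. Let $L(y)$ be the length of the chord at height $y$. It is strictly concave and tends to zero at both ends.

\medskip\noindent\textbf{First step: the positivity sets.}
By Lemma \ref{Lpos} and Proposition \ref{P}(c), each of $\Omega_u$ and $\Omega_w$ has the form $\Omega\cap\{y>y_1\}$. Inequality \eqref{cap} also holds for $w$, as one sees by testing with $\eta(y)w$. So both functions satisfy
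\[
\int_{\{y<t\}}f_x^2\le\int_{\{y<t\}}f^2\qquad\text{for all }t .
\]
On almost every chord, $\int f_x^2\ge(\pi/L)^2\int f^2$. It follows that $L>\pi$ somewhere above $y_1$, and that $f=0$ below the lowest chord of length $\pi$. In particular there are exactly two such chords. Place the lower one at $(0,\pi)\times\{0\}$. Since $L'(0)>0$, we have $\theta_1<\theta_2$, and so $\theta_2>0$.

We claim that $y_1=0$ in both cases. Otherwise $L(y_1)>\pi$, and $\Omega$ contains a closed rectangle
\[
Q=[x_0,x_0+\pi/\omega]\times[y_1-h,y_1+h]\qquad\text{with }\omega<1 .
\]
For $w$, Lemma \ref{Lcomp}(b) gives $w\ge c\sin\omega(x-x_0)$ in the upper half of $Q$. This is impossible for a Sobolev function vanishing in the lower half.

For $u$, we return to the approximants $u_j$. Let $S_j(y)=\sin\min\{\ve j(y-y_1+h),\pi/2\}$. For $H_j$, the function $S_j(y)\sin\omega(x-x_0)$ is a $\mu$-subsolution in $Q$ with $\mu=(1+j^{-2})\omega^2+\ve^2$. This is less than $1\le\lambda_j$ for small $\ve$ and large $j$. The subsolution vanishes on three sides of $Q$, and $u_j\ge c$ near the top side, uniformly in large $j$. By Lemma \ref{Lcomp}(a), $\liminf u_j>0$ in the interior of $Q$, a contradiction.

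\medskip\noindent\textbf{Second step: the rate of vanishing.}
Put $\Theta(\tau)=\tau^{-1}\arctan(\tau\tan\theta_2)$, with $\tau=1+1/\alpha$.

If $\theta_1<\Theta(\tau)$, choose $\vartheta\in(\max\{\theta_1,0\},\Theta(\tau))$ in Lemma \ref{Lwedge}. For small $y_*$ we have $\overline W\cap\{y>0\}\subset\Omega$. Lemma \ref{Lcomp}(b) gives $u\ge cv$ and $w\ge cv$ in $W$. Thus, for small $y$,
\begin{equation}\label{below}
u,\,w\ge cy^\alpha\quad\text{for }|x-\pi/2|\le1,\qquad\text{if }\theta_1<\Theta(\tau).
\end{equation}

If $\theta_1>\Theta(\tau)$, choose $\vartheta$ slightly larger than $\Theta(\tau)$. Then $W$ contains $\overline\Omega\cap\{0<y\le t_0\}$ for small $t_0$. The function $u$ satisfies \eqref{noflux} by \eqref{past}. So Lemma \ref{Lcomp}(b) gives $u\le Cv$ there, and
\begin{equation}\label{above}
u\le Cy^\alpha\qquad\text{if }\theta_1>\Theta(\tau).
\end{equation}

\medskip\noindent\textbf{Third step: conclusion.}
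If $\theta_1<\Theta(3)$, then \eqref{below} holds with $\alpha=\frac12$. Hence $w/y\notin L^2$, contrary to Hardy's inequality. So there is no minimizer.

If $\theta_1>\Theta(3)$, then \eqref{above} holds for some $\alpha>\frac12$. Since $\Theta(1)=\theta_2>\theta_1$, the bound \eqref{below} holds for some large exponent. Apply the concavity of $\log u$ between $(x,y)$ and $(\pi/2,cy)$, with $c$ small. This bounds $u_y$ from above. As $|u_x|$ and $-u_y$ are at most $H(\nabla u)$, we obtain
\[
|\nabla u|\le\frac{C(1+|\log y|)}y\,\big(u+H(\nabla u)\big)\qquad\text{a.e. in }\Omega_u .
\]
By \eqref{cap} and \eqref{above}, for small $t$,
\[
\int_{\{t/2\le y<t\}}|\nabla u|^2\le C|\log t|^2\,t^{2\alpha-1},
\]
which is summable over dyadic $t$. So $u\in W^{1,2}(\Omega_u)$, and $u$ tends to zero on all of $\partial\Omega_u$. Its extension by zero belongs to $W^{1,2}_0(\Omega)$. After normalization it is a minimizer, by \eqref{past}.
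\end{proof}

\end{document}
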